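# Rank Distributions for Heterogeneous and Correlated Normals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thurstone's model ranks $n$ items by the coordinates of $X\sim\mathcal N_n(\mu,\Sigma)$. Labo (2024) approximated the law of the rank vector $R$ when one coordinate differs from the rest, and asked for extensions to heterogeneous and correlated utilities, and for error bounds. We give an explicit formula for $\Pr(R=r)$, built from one convex minimization and one determinant, and extend it to a complete asymptotic expansion. We assume only that the means and variances are bounded and that $\Sigma\succeq I$. The formula's total variation error has exact order $(\log n)^{-2}$ for every such model. Explicit corrections reduce the error below any power of $1/\log n$, and to $n^{-c}$ when their order grows with $n$. For independent utilities, the same rates bound the relative error uniformly over all $n!$ rankings. A single correlated pair can destroy this uniformity.

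## 1 Introduction

A horse race, a taste test, and a leaderboard each report an order and hide the measurements behind it. Thurstone (1927) took these measurements to be jointly normal. The model is easy to state, but the probability it assigns to a ranking is an $(n-1)$-dimensional integral. Labo (2024) gave a beta-binomial approximation for independent normals with one outlier. That paper leaves open the heterogeneous and correlated cases that Thurstone had in mind. We treat those cases here.

Let $X\sim\mathcal N_n(\mu,\Sigma)$ with $\Sigma$ positive definite, and put $R_i:=\sum_l\mathbf 1_{\{X_l\le X_i\}}$. For a permutation $r$, write $p(r):=\Pr(R=r)$. Fix $M\ge1$. Our main results concern the class
$$\mathcal C_n(M):=\{(\mu,\Sigma):\ \Sigma\succeq I,\ \ \Sigma_{ii}\le M^2\text{ and }|\mu_i|\le M\text{ for all }i\}.$$
Up to a common location and scale, this says that the utilities have comparable size and that each carries some noise of its own. The class contains factor models, Gaussian processes observed with noise, and unstructured covariances. The largest eigenvalue of $\Sigma$ may have order $n$.

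Two effects guide the analysis:

- **Crowding.** With many items, the gaps between neighbors are short. Over a short interval a normal density is nearly log-linear, so the gaps resemble exponential variables.
- **Edges.** The outermost gaps shrink only like $(\log n)^{-1/2}$, so they should dominate the error.

The exponential rates must depend on the entire ranking. Define $o_j$ by $r_{o_j}=j$, put $d:=n-1$, and let $B$ be the $d\times n$ matrix with $(Bx)_j=x_{o_{j+1}}-x_{o_j}$. Then
$$p(r)=\Pr(D>0),\qquad D:=BX\sim\mathcal N_d(b,K),\qquad b:=B\mu,\quad K:=B\Sigma B^{\mathsf T}.$$
Let $\lambda=\lambda(r)\in(0,\infty)^d$ minimize the strongly convex function $b^{\mathsf T}\lambda+\frac12\lambda^{\mathsf T}K\lambda-\sum_j\log\lambda_j$. Equivalently,
$$1/\lambda_j=(b+K\lambda)_j,\qquad 1\le j\le d.\tag{1}$$
With $\Lambda:=\operatorname{diag}(\lambda)$, our approximation is
$$q(r):=\left(\frac e{\sqrt{2\pi}}\right)^{n-1}\frac{\exp\left(-\frac12\lambda^{\mathsf T}K\lambda\right)}{\sqrt{\det(I+\Lambda K\Lambda)}}.\tag{2}$$
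Our main result, Theorem 3.4, shows that
$$\sum_r|p(r)-q(r)|\asymp\frac1{\log^2n}\qquad\text{uniformly on }\mathcal C_n(M),$$
and supplies corrections of all orders. Theorem 3.3 shows that, for independent utilities, $p(r)/q(r)\to1$ uniformly in $r$, however unlikely $r$ may be.

### 1.1 Earlier Approximations of Ranking Probabilities

Exponential and Gumbel utilities give product formulas for $p(r)$ (Luce (1959)). For normal utilities, Henery (1981) expands $p(r)$ about equal means, and Labo (2024) allows one outlier. The limit theorems supporting Labo's approximation hold $n$ fixed and send the outlier's parameters to extremes.

In transformation models, $p(r)$ is called the rank likelihood. Pettitt (1982) and Doksum (1987) approximate it for weak regression effects. Bickel and Ritov (1997) and Hoff, Niu and Wellner (2014) find its local likelihood ratios under independent sampling. Berk and Savage (1968) and Hájek (1974) obtain its exponential rate in two-sample problems.

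Individual probabilities can also be computed numerically. Genz (1992) and Botev (2017) use importance sampling, and Botev proves vanishing relative error in a fixed-dimensional tail regime. Cousins and Vempala (2018) give a randomized polynomial-time algorithm for Gaussian volumes. Cunningham, Hennig and Lacoste-Julien (2011) study expectation propagation empirically. Cotton (2026) computes winning probabilities for very large $n$ under structured covariances. We know of no earlier formula for $\mathscr L(R)$ with vanishing error under general heterogeneity or correlation.

Formula (2) is a saddlepoint approximation. The high-dimensional bound of Katsevich (2025) concerns averages of many more than $d^2$ random vectors, whereas we observe one. Closest in method are the maximum entropy formula of Barvinok and Hartigan (2010) for volumes of polytopes and its analysis by Barvinok and Rudelson (2024). The upper bound in Proposition 2.1 adapts the latter's argument, which builds on Ball (1989). Their lower bound loses a factor exponential in the number of constraints, so we need a different one.

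### 1.2 Outline

Section 2 bounds and expands $p(r)/q(r)$ for a given ranking. Section 3 controls the rates $\lambda(r)$ across rankings and states the main theorems. Section 4 gives applications, and Section 5 discusses what remains open. Proofs appear in the Appendices.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $M$, and "large $n$" means $n\ge n_0(M)$.

## 2 The Ratio $p(r)/q(r)$

This section holds for all $n\ge2$, all $\mu$, and all positive definite $\Sigma$.

### 2.1 An Exact Representation

Define
$$S:=\Lambda K\Lambda,\qquad H:=(I+S)^{-1},\qquad h_j:=H_{jj},\qquad\Delta(r):=\sum_{j=1}^dh_j^2,$$
and
$$\chi(t):=\frac{e^{t^2/2-\mathrm it}}{1-\mathrm it},\qquad\text{so that}\qquad\log\chi(t)=\sum_{m\ge3}\frac{(\mathrm it)^m}m\quad\text{for }|t|<1.$$

**Proposition 2.1.** *Let $T\sim\mathcal N_d(0,H)$. For every ranking $r$,*
$$\frac{p(r)}{q(r)}=\mathbb E\prod_{j=1}^d\chi(T_j)\qquad\text{and}\qquad e^{-3\Delta(r)}\le\frac{p(r)}{q(r)}\le e^{2\Delta(r)}.\tag{3}$$

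The matrix that produces $q(r)$ therefore also produces a non-asymptotic error bound.

### 2.2 Conditional Means

Put $z:=B^{\mathsf T}\lambda$ and $x:=\mu+\Sigma z$. With $\lambda_0=\lambda_n=0$, Equation (1) gives
$$z_{o_j}=\lambda_{j-1}-\lambda_j,\qquad x_{o_{j+1}}-x_{o_j}=1/\lambda_j.\tag{4}$$
Thus $x$ is a vector of utilities with ranking $r$. The exact counterparts of $x$, $z$ and $\lambda$ are
$$\bar x:=\mathbb E[X\mid R=r],\qquad\bar z:=\Sigma^{-1}(\bar x-\mu),\qquad\bar\lambda:=K^{-1}\big(\mathbb E[D\mid D>0]-b\big).$$
Since $\mathbb E[X\mid D]=\mu+\Sigma B^{\mathsf T}K^{-1}(D-b)$, we have $\bar z=B^{\mathsf T}\bar\lambda$.

**Proposition 2.2.** *For every ranking $r$,*
$$(\bar x-x)^{\mathsf T}\Sigma^{-1}(\bar x-x)=(\bar z-z)^{\mathsf T}\Sigma(\bar z-z)\le10\,\Delta(r).$$

Appendix A proves both propositions.

### 2.3 Higher-Order Approximations

Write $j^*:=\min\{j,n-j\}$. For integers $k,N\ge1$, let $J:=\{j\in\{1,\dots,d\}:j^*\le N\}$ index the outermost gaps. Let $U^{[m]}$ be the Taylor polynomial at zero, of total degree $m$, of
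$$U(t):=\prod_{j\in J}\chi(t_j).$$
Put $a_{k,N}:=\mathbb E\,U^{[2k]}(T_J)$. By Wick's formula, this is a real polynomial of degree at most $k$ in the entries of $H$. With sums over $J$,
$$a_{1,N}=1,\qquad a_{2,N}=1+\frac34\sum_jh_j^2,$$
$$a_{3,N}=a_{2,N}-\frac52\sum_jh_j^3-\sum_{j,l}\left(\frac{h_jH_{jl}h_l}2+\frac{H_{jl}^3}3\right).$$
Define $q_{k,N}(r)$ as $q(r)$ times the point of $[\frac12,2]$ nearest to $a_{k,N}$.

## 3 Approximating $\mathscr L(R)$

### 3.1 Regular Rankings

Section 2 is useful only if the rates are large. Put
$$t_j:=\min\{j^*\sqrt{\log n},\ n^{9/10}\},$$
and call $r$ **$\kappa$-regular** if $\lambda_j(r)\ge\kappa t_j$ for all $1\le j\le d$. Appendix B proves the following.

**Proposition 3.1.** *For each $\kappa>0$ there are $C_0$ and $n_0$ with the following property. If $n\ge n_0$, $\Sigma\succeq I$, and $r$ is $\kappa$-regular, then $\Delta(r)\le C_0/\log^2n$. Moreover, for all $k\ge1$ and $1\le N\le\sqrt n$,*
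$$\left|\frac{q_{k,N}(r)}{p(r)}-1\right|\le\varepsilon_{k,N}:=\left(\frac{C_0(k+\log N)}{\log n}\right)^{k+1}+\frac{C_0}{\sqrt N\log n}.\tag{5}$$

Two choices of $(k,N)$ are of particular interest:

- For fixed $k$ and $N=\lceil\log^{2k}n\rceil$, we have $\varepsilon_{k,N}=\mathcal O\big((\log\log n/\log n)^{k+1}\big)$.
- For $k=\lceil\gamma\log n\rceil$ and $N=\lceil n^\gamma\rceil$, with $\gamma>0$ small in terms of $C_0$, we have $\varepsilon_{k,N}=\mathcal O(n^{-\gamma/2})$.

The main difficulty is to establish regularity, because under correlation (1) couples all the rates through a matrix that depends on $r$. Appendix C shows that $\lambda$ inherits lower bounds from $\bar\lambda$, and then bounds $\bar\lambda$ probabilistically.

**Proposition 3.2.** *There is $\kappa=\kappa(M)>0$ such that, for large $n$ and all $(\mu,\Sigma)\in\mathcal C_n(M)$:*

1. *If $\Sigma$ is diagonal, then every ranking is $\kappa$-regular.*
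2. *In general, $\mathbb E\big[e^{3\Delta(R)};\ R\text{ is not }\kappa\text{-regular}\big]\le Cn^{-c}$.*

From now on, "regular" and $\varepsilon_{k,N}$ refer to this $\kappa$.

### 3.2 Independent Normals

**Theorem 3.3.** *Let $X_i\sim\mathcal N(\mu_i,\sigma_i^2)$ be independent, with $|\mu_i|\le M$ and $1\le\sigma_i\le M$. For large $n$, all $k\ge1$, and all $1\le N\le\sqrt n$,*
$$\max_r\left|\frac{q(r)}{p(r)}-1\right|\le\frac C{\log^2n}\qquad\text{and}\qquad\max_r\left|\frac{q_{k,N}(r)}{p(r)}-1\right|\le\varepsilon_{k,N}.$$

### 3.3 Correlated Normals

**Theorem 3.4.** *For large $n$ and every $(\mu,\Sigma)\in\mathcal C_n(M)$,*
$$\frac c{\log^2n}\le\sum_r|p(r)-q(r)|\le\frac C{\log^2n}.\tag{6}$$
*Moreover, for all $k\ge1$ and $1\le N\le\sqrt n$,*
$$\sum_r|p(r)-q_{k,N}(r)|\le\varepsilon_{k,N}+Cn^{-c}.\tag{7}$$

Appendix D proves both theorems. No normalizing constant is needed: (6) implies that $\sum_rq(r)\to1$.

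Theorem 3.4 cannot be made uniform in $r$. Take independent standard normals $Z_i$, and put $X_i=2Z_i$ for $i<n$ and $X_n=2Z_{n-1}+2Z_n$. This model lies in $\mathcal C_n(3)$ and has one correlated pair. For the identity ranking, the last coordinate of $D$ is independent of the others, so both $p$ and $q$ factor. That coordinate contributes $\frac12$ to $p$ and $\frac12\sqrt{e/\pi}$ to $q$. Theorem 3.3 applies to the other factor, so $p/q\to\sqrt{\pi/e}\ne1$.

## 4 Applications

### 4.1 Benchmarks and the Single Outlier

For i.i.d. utilities, $p=1/n!$. Solving (1) by hand gives $p/q=\sqrt{\pi/e}\approx1.075$ for $n=2$ and $p/q=2\sqrt2\,\pi/(3e)\approx1.090$ for $n=3$. For any independent model, $K$ is tridiagonal. A Newton step for (1) and the determinant in (2) then each cost $\mathcal O(n)$ operations.

Suppose that item 1 is the only outlier, as in Labo (2024). Then $\Pr(R_1=j)=(n-1)!\,p(r)$ for any $r$ with $r_1=j$. For fixed parameters, Theorem 3.3 approximates this probability with vanishing relative error at every $j$, including the minimum and the maximum.

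### 4.2 Normal Scores and Posterior Distributions

For i.i.d. standard normals, $\bar x$ consists of the classical normal scores. In general it is the best mean-square reconstruction of the utilities from their ranks, and $\bar z=\nabla_\mu\log p(r)$.

**Corollary 4.1.** *For large $n$, the following hold.*

1. *On $\mathcal C_n(M)$, $\ \mathbb E\big[(\bar x-x)^{\mathsf T}\Sigma^{-1}(\bar x-x)\big]\le C/\log^2n$, where $x$ and $\bar x$ are evaluated at $R$. If $\Sigma$ is diagonal, then $\|\bar x-x\|_2\le C/\log n$ for every ranking.*
2. *For any prior on $\mathcal C_n(M)$, replacing the likelihood $p(R)$ by $q_{k,N}(R)$ changes the posterior by at most $\varepsilon_{k,N}+Cn^{-c}$ in expected total variation.*

The first bound concerns the error summed over all $n$ coordinates. The second allows priors with order $n^2$ free parameters.

## 5 Discussion and Conclusions

Labo (2024) attributes the known ranking formulas to memorylessness, which normal utilities lack. Our results show that a crowded field restores enough of it. Exponential gaps with rates (1), corrected by one determinant, describe the whole law of $R$. The remaining error comes from the two ends of the list and can be expanded to all orders.

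The constants in Section 2 are explicit, but those in Section 3 depend on $M$, and we have not optimized them. For moderate $n$, the computable bound (3) is the better guide. Each correction of fixed order takes polynomial time to evaluate, whereas direct evaluation of the correction with error $n^{-c}$ takes quasi-polynomial time. It remains open how fast $M$ may grow with $n$, and what happens for nearly singular $\Sigma$.

## A Proofs of Propositions 2.1 and 2.2

We use two published facts. First, a random variable $Y$ with a log-concave density on $[0,\infty)$ satisfies
$$\operatorname{Var}Y\le(\mathbb EY)^2\tag{8}$$
(Barlow and Proschan (1965)). Second, the Brascamp–Lieb inequality in the form of Ball (1989) states that
$$\int_{\mathbb R^d}\prod_jf_j(u_j^{\mathsf T}y)^{c_j}\,dy\le\prod_j\Big(\int_{\mathbb R}f_j\Big)^{c_j}$$
for $f_j\ge0$, whenever unit vectors $u_j$ and weights $c_j>0$ satisfy $\sum_jc_ju_ju_j^{\mathsf T}=I$.

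For $0\prec H\prec I$, $T\sim\mathcal N_d(0,H)$ and functions $g_j\ge0$, it follows that
$$\mathbb E\prod_jg_j(T_j)\le\prod_j\big(\mathbb E\,g_j(T_j)^{1/h_j}\big)^{h_j}.\tag{9}$$
To see this, take $u_j=H^{1/2}e_j/\sqrt{h_j}$, $c_j=h_j$ and $f_j(s)=g_j(\sqrt{h_j}\,s)^{1/h_j}\phi(s)$. Complete the system with the eigenvectors of $I-H$, weighted by their eigenvalues, each with $f=\phi$. Here $\phi$ and $\Phi$ are the standard normal density and CDF. We write $\phi_S$ for the $\mathcal N(0,S)$ density.

**Lemma A.1.** *Let $S$ be any positive definite $d\times d$ matrix, and define $H$, $h_j$, $\Delta$ and $T$ as in Section 2.1. Let $f_S$ be the density of $\xi+Y$, where $\xi$ has i.i.d. $\mathrm{Exp}(1)$ coordinates and $Y\sim\mathcal N_d(0,S)$ is independent of $\xi$. Put $\gamma_H:=(2\pi)^{-d/2}\sqrt{\det H}$ and $\rho:=\mathbb E\prod_j\chi(T_j)$. Then:*

1. *$f_S(\mathbf 1)=\gamma_H\rho$.*
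2. *If $\max_jh_j\le\frac34$, then $\mathbb E\prod_j|\chi(T_j)|\le e^{2\Delta}$.*
3. *$\sup f_S\le\gamma_He^{2\Delta}$.*
4. *$\rho\ge e^{-3\Delta}$.*

*Proof.* **Part 1.** Fourier inversion gives
$$f_S(\mathbf 1+v)=\frac1{(2\pi)^d}\int e^{-t^{\mathsf T}St/2-\mathrm it^{\mathsf T}v}\prod_j\frac{e^{-\mathrm it_j}}{1-\mathrm it_j}\,dt=\gamma_H\,\mathbb E\Big[e^{-\mathrm iT^{\mathsf T}v}\prod_j\chi(T_j)\Big].\tag{10}$$

**Part 2.** With $a=1/(2h_j)$, the inequality $\Gamma(a+\frac12)\le\sqrt a\,\Gamma(a)$ gives
$$\mathbb E|\chi(T_j)|^{1/h_j}=\sqrt{\frac a\pi}\int\frac{dt}{(1+t^2)^a}=\frac{\sqrt a\,\Gamma(a-\frac12)}{\Gamma(a)}\le\frac1{1-h_j}\le e^{2h_j}.$$
Now apply (9).

**Part 3.** We use induction on $d$, the case $d=0$ being trivial. If all $h_j\le\frac34$, use (10) and Part 2. Otherwise choose $j$ with $h_j>\frac34$, and delete row and column $j$ of $S$ to obtain $S'$ and $H':=(I+S')^{-1}$.

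The density of $\xi_j$ is at most 1, so $\sup f_S\le\sup f_{S'}$. The Schur complement formulas give $\det H'=\det H/h_j$ and $H'_{ll}=h_l-H_{lj}^2/h_j\le h_l$. The induction closes because
$$\gamma_{H'}/\gamma_H=\sqrt{2\pi/h_j}\le\sqrt{8\pi/3}\le e^{9/8}\le e^{2h_j^2}.$$

**Part 4.** Let $m(s):=\phi(s)/(1-\Phi(s))$. This is an increasing bijection from $\mathbb R$ to $(0,\infty)$, with $m'=m(m-s)$. For a standard normal $Z$, the law of $Z-s$ given $Z>s$ has mean $m-s$ and variance $1-m'$. Put
$$\omega_j(u):=\sqrt{h_j}\;m\big((1+u)/\sqrt{h_j}\big),\qquad F_j:=\omega_j'/\omega_j>0.$$
These facts and (8) give
$$h_jF_j(u)=\omega_j(u)-1-u,\qquad0\le1-\omega_j'\le\min\{1,\,h_jF_j^2\}.\tag{11}$$

We change variables in the manner of the Kac–Rice formula. Consider the map
$$(y,u)\longmapsto(\xi,Y)=\big((y_j\omega_j(u_j))_j,\ \ y-\mathbf 1-Su\big)$$
from $(0,\infty)^d\times\mathbb R^d$ to itself. It is a bijection. Indeed, given $(\xi,Y)$, the vector $u$ must be the unique critical point of the strongly convex function
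$$\tfrac12u^{\mathsf T}Su+(\mathbf 1+Y)^{\mathsf T}u-\sum_j\xi_j\int_0^{u_j}\frac{ds}{\omega_j(s)}.$$
Computing the Jacobian and integrating the density of $(\xi,Y)$, we obtain
$$1=\iint\phi_S(y-\mathbf 1-Su)\,\det\big(S+\operatorname{diag}(y_jF_j)\big)\prod_j\omega_je^{-y_j\omega_j}\,dy\,du,$$
where $\omega_j$ and $F_j$ are evaluated at $u_j$. Concavity of $\log\det$ gives
$$\det\big(S+\operatorname{diag}(y_jF_j)\big)\le(\det H)^{-1}\exp\sum_jh_j(y_jF_j-1).$$
Also $\phi_S(y-\mathbf 1-Su)=\phi_S(y-\mathbf 1)\,e^{u^{\mathsf T}(y-\mathbf 1)-u^{\mathsf T}Su/2}$. By (11), the resulting coefficient of $y_j$ in the exponent is $u_j+h_jF_j-\omega_j=-1$. The integral therefore factors, and its $y$-part equals $f_S(\mathbf 1)$. By Part 1,
$$1\le\frac{f_S(\mathbf 1)}{\det H}\int e^{-u^{\mathsf T}Su/2}\prod_j\omega_j(u_j)e^{-u_j-h_j}\,du=\rho\;\mathbb E\prod_jg_j(T_j),$$
where $g_j(u):=\omega_j(u)e^{u^2/2-u-h_j}$. By (9), it remains to show that $\mathbb E\,g_j(T_j)^{1/h_j}\le e^{3h_j}$.

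Drop the index $j$ and put $a:=1/h$. Then
$$\mathbb E\,g(T)^a=\sqrt{a/2\pi}\;e^{a-1}\,\mathcal I,\qquad\mathcal I:=\int\omega(u)^ae^{-a(1+u)}\,du.$$
Let $\nu$ denote expectation under the density $\omega^ae^{-a(1+u)}/\mathcal I$. This density decays at least exponentially and has logarithmic derivative $a(F-1)$. By (11), $F'=-a(1-\omega')$. Two integrations by parts give
$$\nu(F)=1,\qquad\delta:=\nu(F^2)-1=\nu(1-\omega').$$
By (11), $\delta\le1$ and $\delta\le h(1+\delta)$, so $\delta\le2h$.

Next, $F+a(1+u)=a\omega$. Jensen's inequality for the probability measure $F\,d\nu$ gives
$$e^{-1-\delta}\le\nu(Fe^{-F})=\mathcal I^{-1}\int\omega^{a-1}\omega'e^{-a\omega}\,du=\frac{\Gamma(a)}{a^a\,\mathcal I}.$$
Stirling's bound $\Gamma(a)\le\sqrt{2\pi/a}\,a^ae^{-a+1/(12a)}$ now yields $\mathbb E\,g(T)^a\le e^{\delta+h/12}\le e^{3h}$. ∎

*Proof of Proposition 2.1.* Let $g:=\Lambda^{-1}\mathbf 1$, so that $b=g-K\lambda$ by (1). For $v,w\in\mathbb R^d$,
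$$\phi_K(w-b-v)=\phi_K(w-g-v)\exp\big(-\lambda^{\mathsf T}w+d+\lambda^{\mathsf T}v-\tfrac12\lambda^{\mathsf T}K\lambda\big).$$
Integrating over $w>0$ and substituting $y=\Lambda w$ gives
$$\Pr(D+v>0)=q(r)\,e^{\lambda^{\mathsf T}v}f_S(\mathbf 1+\Lambda v)/\gamma_H.\tag{12}$$
Take $v=0$ and apply Lemma A.1. ∎

*Proof of Proposition 2.2.* Put $u:=\bar\lambda-\lambda$. Both quadratic forms in the statement equal $u^{\mathsf T}Ku$. Jensen's inequality gives
$$\Pr(D+Ku>0)=p(r)\,\mathbb E\big[e^{u^{\mathsf T}(D-b)-u^{\mathsf T}Ku/2}\mid D>0\big]\ge p(r)\,e^{u^{\mathsf T}K\bar\lambda-u^{\mathsf T}Ku/2}.$$
By (12), Lemma A.1 and (3), the left side is at most $p(r)\,e^{u^{\mathsf T}K\lambda+5\Delta}$. Hence $\frac12u^{\mathsf T}Ku\le5\Delta$. ∎

## B Proof of Proposition 3.1

Constants in this appendix depend only on $\kappa$, and $n$ is large.

**Matrix bounds.** Since $\Sigma\succeq I$, we have $K\succeq K_0:=BB^{\mathsf T}$, where
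$$u^{\mathsf T}K_0u=\sum_{j=1}^n(u_j-u_{j-1})^2,\qquad u_0=u_n=0.\tag{13}$$
The diagonal entries of $K_0^{-1}$ are $j(n-j)/n$. Therefore
$$(K^{-1})_{jj}\le j^*,\qquad h_j\le(S^{-1})_{jj}\le j^*/\lambda_j^2.\tag{14}$$
The definition of $t_j$ gives, for $1\le N\le\sqrt n$,
$$\sum_j\frac{(j^*)^2}{t_j^4}\le\frac C{\log^2n},\qquad\sum_{j^*>N}\frac{(j^*)^2}{t_j^4}\le\frac2{N\log^2n}+n^{-3/5}\le\frac C{N\log^2n}.\tag{15}$$
Thus $\Delta\le C/\log^2n$ and $\Delta':=\sum_{j\notin J}h_j^2\le C/(N\log^2n)$. In particular, all $h_j\le\frac34$ and $p/q\in[\frac12,2]$.

Hardy's inequality states that $\sum_{j\le m}u_j^2/j^2\le4\sum_{j\le m}(u_j-u_{j-1})^2$ when $u_0=0$. Applying it from both ends of (13) gives $S^{-1}\preceq4\operatorname{diag}\big((j^*/\lambda_j)^2\big)$. For $j\in J$ we have $t_j=j^*\sqrt{\log n}$. So the $J\times J$ block $A$ of $S^{-1}$ satisfies
$$\tau:=\operatorname{tr}A\le\frac{C(1+\log N)}{\log n}\le C,\qquad\beta:=\|A\|\le\frac C{\log n}\le\frac14.$$
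Any centered normal vector $Y$ with covariance $\preceq A$ then has
$$\mathbb Ee^{\|Y\|^2}\le e^{2\tau},\qquad\mathbb E\|Y\|^{2m}\le(\tau+2m\beta)^m.\tag{16}$$
The first bound follows by diagonalizing. For the second, Gaussian integration by parts gives $\mathbb E\|Y\|^{2m}\le(\tau+2(m-1)\beta)\,\mathbb E\|Y\|^{2m-2}$.

**Removing the inner gaps.** Put $U:=U(T_J)$ and $V:=\prod_{j\notin J}\chi(T_j)$, so that $p/q=\mathbb E[UV]$. The covariance of $(T_j)_{j\notin J}$ lies strictly between $0$ and $I$, so Lemma A.1 applies to it. Hence $\mathbb EV\ge e^{-3\Delta'}$ and $\mathbb E|V|\le e^{2\Delta'}$. Since $|V|\ge1$,
$$\mathbb E\frac{|V-1|^2}{|V|}\le\mathbb E\big[(|V|-1)+2(|V|-\operatorname{Re}V)\big]\le C\Delta'.$$

The law of $T$ weighted by $|V|$ has density proportional to
$$e^{-t^{\mathsf T}St/2-\|t_J\|^2/2}\prod_{j\notin J}(1+t_j^2)^{-1/2}.$$
Now $(1+t^2)^{-1/2}=\mathbb Ee^{-Z^2t^2/2}$ for a standard normal $Z$. This weighted law is therefore a mixture of centered normals with covariances $\preceq S^{-1}$. Because $|U|^2\le e^{\|T_J\|^2}$, (16) gives $\mathbb E[|V||U|^2]\le e^{2\tau}\,\mathbb E|V|\le C$. By Cauchy–Schwarz,
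$$|p/q-\mathbb EU|\le C\sqrt{\Delta'}\le\frac C{\sqrt N\log n}.\tag{17}$$

**Expanding the outer gaps.** On the complex ball $\|t\|\le\frac12$, the function $U$ is analytic and $|\log U|\le\frac23\sum_j|t_j|^3\le\frac1{12}$. By Cauchy's estimate, its homogeneous part of degree $m$ is bounded by $2(2\|t\|)^m$ for all $t$. For real $t$, it follows that
$$|U(t)-U^{[2k+1]}(t)|\le5\,(4\|t\|)^{2k+2}e^{\|t\|^2/2}.$$
For $\|t\|\le\frac14$, this comes from summing the tail of the series. For $\|t\|>\frac14$, it comes from bounding $U$ and $U^{[2k+1]}$ separately.

Terms of odd degree have mean zero, and $T_J$ has covariance $\preceq A$. Cauchy–Schwarz and (16) give
$$|\mathbb EU-a_{k,N}|\le5e^\tau\big(16\tau+64(k+1)\beta\big)^{k+1}\le\left(\frac{C(k+\log N)}{\log n}\right)^{k+1}.$$
Since $p/q\in[\frac12,2]$, moving $a_{k,N}$ to the nearest point of this interval does not increase its distance from $p/q$. Adding (17) and multiplying by $q/p\le2$ proves (5). ∎

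## C Proof of Proposition 3.2

*Proof of Part 1.* Relabel the items so that $o_j=j$. By (4), $x_1<\dots<x_n$ and
$$\lambda_j-\lambda_{j-1}=(\mu_j-x_j)/\Sigma_{jj},\qquad x_{j+1}-x_j=1/\lambda_j.$$
Let $\lambda_l$ be the largest rate. Then $x_l\le M$, so $s_j:=M-x_j\ge0$ for $j\le l$. For $j<i\le l$,
$$\lambda_i/\lambda_{i-1}=1+(\lambda_i-\lambda_{i-1})(x_i-x_{i-1})\le e^{s_j(x_i-x_{i-1})}.$$
Multiplying these bounds gives the first inequality below. Summing the increments $\lambda_i-\lambda_{i-1}$ over $i\le j$ gives the second:
$$\lambda_j\ge\lambda_le^{-s_j^2},\qquad\lambda_j\ge j(s_j-2M)/M^2\quad\text{if }s_j\ge2M.\tag{18}$$

By the second inequality, at most $M\lambda_l$ indices $j\le l$ have $s_j\ge3M$. At most $3M\lambda_l+1$ have $s_j<3M$, because all gaps are at least $1/\lambda_l$. So $l\le4M\lambda_l+1$. Replacing $X$ by $-X$ and reversing the ranking sends $\lambda_j$ to $\lambda_{n-j}$, which gives $n-l\le4M\lambda_l+1$. Hence $\lambda_l\ge(n-2)/(8M)$.

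Let $j\le l$. If $s_j^2\le\frac1{10}\log n$, then (18) gives $\lambda_j\ge cn^{9/10}$. Otherwise it gives $\lambda_j\ge cj\sqrt{\log n}$ for large $n$. The same reflection handles $j>l$. ∎

Part 2 rests on three lemmas, each for $(\mu,\Sigma)\in\mathcal C_n(M)$. The first uses a monotonicity argument familiar from interior point methods.

**Lemma C.1.** *For every ranking, all $\bar\lambda_j$ are positive. If $\sum_j(j^*)^2/\bar\lambda_j^4<\frac12$, then $\lambda_j\ge\bar\lambda_j/2$ for all $j$.*

*Proof.* All expectations here are conditional on $D>0$. Put $\bar g_j:=\mathbb ED_j$, and write the density of $D_j$ on $[0,\infty)$ as $e^{-v}$. It is smooth, has Gaussian tails, and is log-concave by Prékopa's (1973) theorem on marginals. With $\psi:=(K^{-1}(D-b))_j$, differentiation under the integral and (14) give
$$v'(s)=\mathbb E[\psi\mid D_j=s],\qquad0\le v''(s)=(K^{-1})_{jj}-\operatorname{Var}(\psi\mid D_j=s)\le j^*.$$
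Thus $\bar\lambda_j=\mathbb Ev'(D_j)=e^{-v(0)}>0$. Integration by parts gives $\mathbb E[D_jv'(D_j)]=1$. By (8),
$$1-\bar g_j\bar\lambda_j=\operatorname{Cov}\big(D_j,v'(D_j)\big)\in[0,\ j^*\bar g_j^2].$$
In particular $\bar g_j\le1/\bar\lambda_j$, and so $0\le1-\bar g_j\bar\lambda_j\le j^*/\bar\lambda_j^2$.

Put $\alpha_j:=\bar g_j\lambda_j$ and $\beta_j:=\bar\lambda_j/\lambda_j$. Since $\bar g=b+K\bar\lambda$, Equation (1) gives
$$\sum_j(\alpha_j-1)(\beta_j-1)=(\bar\lambda-\lambda)^{\mathsf T}K(\bar\lambda-\lambda)\ge0.$$
Now $(\alpha-1)(\beta-1)=(1-\sqrt{\alpha\beta})^2-(\sqrt\alpha-\sqrt\beta)^2$, and $\alpha_j\beta_j=\bar g_j\bar\lambda_j\le1$. Therefore
$$\sum_j\big(\sqrt{\alpha_j}-\sqrt{\beta_j}\big)^2\le\sum_j(1-\bar g_j\bar\lambda_j)^2<\tfrac12.$$
If some $\beta_j\ge2$, then $\alpha_j\le\frac12$, and that term alone is at least $\frac12$. So all $\beta_j<2$. ∎

**Lemma C.2.** *There is $c_1=c_1(M)>0$ such that, for large $n$, with probability at least $1-Cn^{-c}$ we have $\bar\lambda_j(R)\ge c_1t_j$ for all $j$.*

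*Proof.* By the reflection $X\mapsto-X$, it suffices to treat $\bar\lambda_{n-j}$ for $1\le j\le n/2$. Write $X=W+Z$, with independent $W\sim\mathcal N_n(\mu,\Sigma-I)$ and $Z\sim\mathcal N_n(0,I)$. Then $\mathbb E[Z\mid X]=\Sigma^{-1}(X-\mu)$, so $\bar z(R)=\mathbb E[Z\mid R]$. Summing the coordinates of $\bar z=B^{\mathsf T}\bar\lambda$ over the top $j$ items gives
$$\bar\lambda_{n-j}(R)=\mathbb E\Big[\sum_{i:\,R_i>n-j}Z_i\ \Big|\ R\Big].$$

Let $\Theta_j(w)$ be the average of the $j$ largest coordinates of $w$. Put
$$\bar\Theta_j(w):=\mathbb E\,\Theta_j(w+Z),\qquad G_j:=j\big(\bar\Theta_j(W)-\Theta_j(W)\big),\qquad\zeta_j:=j\big(\Theta_j(X)-\bar\Theta_j(W)\big).$$
Convexity of $\Theta_j$ gives $G_j\ge0$. The sum of $Z_i$ over the top $j$ items is at least $j\Theta_j(X)-j\Theta_j(W)$, so
$$\bar\lambda_{n-j}(R)\ge\mathbb E[G_j\mid R]+\mathbb E[\zeta_j\mid R].\tag{19}$$
We claim that, for some $c_1>0$,
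$$\Pr\big(G_j\ge4c_1t_j\text{ for all }j\le n/2\big)\ge1-Cn^{-c}.\tag{20}$$

Assume (20) for now. By Markov's inequality, outside an event of probability $Cn^{-c}$, the event in (20) has conditional probability at least $\frac12$ given $R$. Then $\mathbb E[G_j\mid R]\ge2c_1t_j$ for all $j\le n/2$.

The function $j\Theta_j$ is $\sqrt j$-Lipschitz. Gaussian concentration, applied conditionally on $W$, gives $\mathbb Ee^{s\zeta_j}\le e^{js^2/2}$ for all real $s$. By Jensen's inequality, the same bound holds for $\mathbb E[\zeta_j\mid R]$. Hence
$$\sum_{j\le n/2}\Pr\big(\mathbb E[\zeta_j\mid R]<-c_1t_j\big)\le\sum_{j\le n/2}e^{-c_1^2t_j^2/(2j)}\le Cn^{-c}.$$
Together with (19), this proves the lemma. To prove (20), put $\eta:=1/(200M^2)$ and consider two ranges of $j$.

**The range $j\le n^{1-\eta}$.** Put $\theta:=\sqrt{1-1/(2M^2)}$ and $W':=\theta X+(1-\theta)\mu$. For $i\ne l$, the bound $\operatorname{Var}(X_i-X_l)\le4M^2$ gives
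$$\delta_{il}:=\operatorname{Var}(W'_i-W'_l)-\operatorname{Var}(W_i-W_l)=2-\frac{\operatorname{Var}(X_i-X_l)}{2M^2}\ge0.$$
We follow the interpolation proof of the Sudakov–Fernique inequality (Chatterjee (2005)). Let $\Psi$ be a mollification of $\Theta_j$. Almost everywhere, $j\,\partial_i\Theta_j$ is the indicator that $i$ is among the top $j$, which is nonincreasing in every other coordinate. So $\partial_{il}\Psi\le0$ for $i\ne l$. Also $\sum_l\partial_{il}\Psi=0$, because $\Theta_j(w+s\mathbf 1)=\Theta_j(w)+s$.

Take independent copies of $W$ and $W'$, and put $W_s:=\mu+\sqrt{1-s}\,(W-\mu)+\sqrt s\,(W'-\mu)$. Gaussian integration by parts gives
$$\frac d{ds}\mathbb E\Psi(W_s)=-\frac14\sum_{i\ne l}\delta_{il}\,\mathbb E\,\partial_{il}\Psi(W_s)\ge0.$$
Removing the mollification and using convexity,
$$\mathbb E\Theta_j(W)\le\mathbb E\Theta_j(W')\le\theta\,\mathbb E\Theta_j(X)+(1-\theta)M.$$

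Jensen's inequality gives $\mathbb E\Theta_j(X)\ge\mathbb E\Theta_j(Z)-M$. Splitting the coordinates into $j$ groups shows that $\mathbb E\Theta_j(Z)$ is at least the expected maximum of $\lfloor n^\eta\rfloor$ independent standard normals. So, for large $n$ and some $c_2=c_2(M)>0$,
$$\mathbb EG_j/j\ge(1-\theta)\big(\mathbb E\Theta_j(Z)-2M\big)\ge c_2\sqrt{\log n}.\tag{21}$$

We need concentration for all $j$ at once. Let $Y_j$ denote either of the sequences $\Theta_j(W)$ and $\bar\Theta_j(W)$. Both $\Theta_j$ and $\bar\Theta_j$ are 1-Lipschitz in the supremum norm, so $Y_j$ is an $M$-Lipschitz function of a standard normal vector. Also, $Y_j$ is nonincreasing in $j$, and $|\mathbb EY_j|\le C\sqrt{\log n}$.

Group the indices by the value of $\lfloor\mathbb EY_j\rfloor$, and apply Gaussian concentration to the first and last index of each group. Monotonicity gives
$$\Pr\Big(\max_j|Y_j-\mathbb EY_j|>s+1\Big)\le C\sqrt{\log n}\;e^{-s^2/(2M^2)}.$$
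Take $s=c_2\sqrt{\log n}/8$ and use (21). With probability at least $1-Cn^{-c}$, we have $G_j\ge\frac12c_2j\sqrt{\log n}$ throughout this range.

**The range $n^{1-\eta}<j\le n/2$.** Put $a:=M+2M\sqrt{\eta\log n}$, so that $\Pr(|W_i|>a)\le2n^{-2\eta}$. With probability at least $1-4n^{-\eta}$, at most $n^{1-\eta}/2$ coordinates of $W$ lie outside $[-a,a]$.

On this event, for each $j$ in the range, we can form at least $j/2$ disjoint pairs of coordinates in $[-a,a]$, each with exactly one member among the top $j$ of $W$. Start from the top $j$ items of $W$, and exchange the members of a pair whenever this increases the sum of $W+Z$. Averaging over $Z$ gives
$$G_j\ge\frac j2\,\mathbb E\big(\sqrt2Z_1-2a\big)^+=j\,e^{-(1+o(1))a^2}\ge n^{1-\eta-1/50-o(1)}\ge n^{9/10}$$
for large $n$. This completes the proof of (20). ∎

The last lemma prevents $q$ from placing substantial mass on the exceptional rankings. Put $\bar L:=\max\{\|\bar x\|_\infty,\|\bar z\|_\infty\}$. Since $\bar x(R)=\mathbb E[X\mid R]$ and $\bar z(R)=\mathbb E[Z\mid R]$, Jensen's inequality gives
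$$\mathbb Ee^{\bar L(R)^2/(8M^2)}\le\sum_i\Big(\mathbb Ee^{X_i^2/(8M^2)}+\mathbb Ee^{Z_i^2/(8M^2)}\Big)\le4n.\tag{22}$$

**Lemma C.3.** *For each $s>0$ there is $C_s$, depending only on $s$ and $M$, such that $\mathbb Ee^{s\Delta(R)}\le C_sn$.*

*Proof.* Fix $r$ and put $L:=\max\{3,\|x\|_\infty,\|z\|_\infty\}$. We first show that
$$\Delta\le\operatorname{tr}H\le9L^2/\log L.\tag{23}$$
Put $\delta:=(\log L)/L$, and cover $[-L,L]$ by at most $3L^2/\log L$ disjoint intervals of length $\delta$. Call gap $j$ *crossing* if $x_{o_j}$ and $x_{o_{j+1}}$ lie in different intervals. The other gaps form blocks of consecutive indices, at most one block per interval. There are fewer crossing gaps than intervals.

Consider a block of $\ell$ gaps. By (4), $\sum1/\lambda_j\le\delta$ over the block, and $\lambda_{j\pm1}/\lambda_j\le1+L/\lambda_j$. Any two rates in the block are therefore within a factor $e^{L\delta}=L$. So $\ell/\lambda_j\le L\delta$ for each $j$ in the block, and
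$$\ell\sum_{j\in\text{block}}\lambda_j^{-2}\le L\delta^2=(\log L)^2/L\le1.$$

In the definition of $H$, replace $K$ by the form (13) with only those terms kept whose two indices lie in one block. This can only increase $\operatorname{tr}H$, and it makes the matrix block diagonal. Each crossing gap now contributes 1 to the trace.

In each block, add the square of the first coordinate to the form. This perturbation has rank one, so it lowers the block's contribution by at most 1. The matrix of the new form has inverse $(\min\{i,i'\})_{i,i'\le\ell}$, whose diagonal is at most $\ell$. The block therefore contributes at most $1+\ell\sum\lambda_j^{-2}\le2$. This proves (23).

Proposition 2.2 gives $\|x-\bar x\|_\infty^2\le10M^2\Delta$ and $\|z-\bar z\|_\infty^2\le10\Delta$. Thus
$$L^2\le9+2\bar L^2+20M^2\Delta.$$
By (23), for every $\epsilon>0$ there is $C_\epsilon$ with $\Delta\le\epsilon L^2+C_\epsilon$. For $\epsilon\le1/(40M^2)$, these two inequalities give $\Delta\le4\epsilon\bar L^2+18\epsilon+2C_\epsilon$. Choose $\epsilon$ so that also $4\epsilon s\le1/(8M^2)$, and apply (22). ∎

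*Proof of Part 2.* On the event of Lemma C.2, (15) gives $\sum_j(j^*)^2/\bar\lambda_j^4\le C/\log^2n<\frac12$. By Lemma C.1, $R$ is then $(c_1/2)$-regular. Take $\kappa\le c_1/2$ small enough for Part 1, and let $\mathcal B$ be the event that $R$ is not $\kappa$-regular. Then $\Pr(\mathcal B)\le Cn^{-c}$. For $s\ge2$, Hölder's inequality and Lemma C.3 give
$$\mathbb E[e^{3\Delta(R)};\mathcal B]\le(C_{3s}n)^{1/s}(Cn^{-c})^{1/2}.$$
Taking $s=\max\{2,4/c\}$ completes the proof. ∎

## D Proofs of Theorems 3.3 and 3.4 and Corollary 4.1

*Proof of Theorem 3.3.* Every ranking is regular by Proposition 3.2. Apply Proposition 3.1 and (3). ∎

*Proof of Theorem 3.4.* We always have $q\le e^{3\Delta}p$ and $q_{k,N}\le2q$. By Proposition 3.2, the irregular rankings therefore have total mass at most $Cn^{-c}$ under each of $p$, $q$ and $q_{k,N}$. On regular rankings, Proposition 3.1 and (3) give $|p-q|\le Cp/\log^2n$ and $|p-q_{k,N}|\le\varepsilon_{k,N}\,p$. Summing proves (7) and the upper bound in (6).

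For the lower bound, (22) shows that $\bar L(R)\le4M\sqrt{\log n}$ with probability at least $1-4/n$. If $R$ is also regular, then (4) and Proposition 2.2 give
$$\lambda_1=|z_{o_1}|\le\bar L+\sqrt{10\Delta}\le C\sqrt{\log n}.$$
Hence
$$h_1\ge\frac1{1+S_{11}}\ge\frac1{1+4M^2\lambda_1^2}\ge\frac c{\log n}.$$
Apply (5) with $k=2$ and $N=\lceil\log^4n\rceil$, noting that $a_{2,N}\in[1,2]$. For these rankings and large $n$,
$$\frac pq\ge1+\frac34h_1^2-C\left(\frac{\log\log n}{\log n}\right)^3\ge1+\frac c{\log^2n}.$$
They have total probability at least $\frac12$, so summing $p-q$ over them proves the lower bound. ∎

*Proof of Corollary 4.1.* Propositions 3.1 and 3.2 give $\mathbb E\Delta(R)\le C/\log^2n$ in general, and $\max_r\Delta(r)\le C/\log^2n$ for diagonal $\Sigma$. Part 1 now follows from Proposition 2.2.

For Part 2, fix $r$ and regard $f:=p(r)$ and $g:=q_{k,N}(r)$ as functions of $(\mu,\Sigma)$. With $L^1$ norms taken under the prior, the two posteriors are at total variation distance
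$$\frac12\left\|\frac f{\|f\|_1}-\frac g{\|g\|_1}\right\|_1\le\frac{\|f-g\|_1}{\|f\|_1}.$$
Multiply by the marginal probability $\|f\|_1$ of $r$, sum over $r$, and apply (7). ∎

## References

Ball, K. (1989). Volumes of sections of cubes and related problems. *Lecture Notes in Math.* 1376.

Barlow, R. E. and Proschan, F. (1965). *Mathematical Theory of Reliability*. Wiley.

Barvinok, A. and Hartigan, J. A. (2010). Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. Appl. Math.* 45. arXiv:0903.5223.

Barvinok, A. and Rudelson, M. (2024). A quick estimate for the volume of a polyhedron. *Israel J. Math.* arXiv:2112.06322.

Berk, R. H. and Savage, I. R. (1968). The information in a rank-order and the stopping time of some associated SPRT's. *Ann. Math. Statist.* 39.

Bickel, P. J. and Ritov, Y. (1997). Local asymptotic normality of ranks and covariates in transformation models. In *Festschrift for Lucien Le Cam*. Springer.

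Botev, Z. I. (2017). The normal law under linear restrictions: simulation and estimation via minimax tilting. *J. R. Stat. Soc. B* 79.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Cotton, P. (2026). Scalable inversion of contests with correlated performances, including softmax and multinomial probit. arXiv:2609.01133.

Cousins, B. and Vempala, S. (2018). Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. *SIAM J. Comput.* 47.

Cunningham, J. P., Hennig, P. and Lacoste-Julien, S. (2011). Gaussian probabilities and expectation propagation. arXiv:1111.6832.

Doksum, K. A. (1987). An extension of partial likelihood methods for proportional hazard models to general transformation models. *Ann. Statist.* 15.

Genz, A. (1992). Numerical computation of multivariate normal probabilities. *J. Comput. Graph. Statist.* 1.

Hájek, J. (1974). Asymptotic sufficiency of the vector of ranks in the Bahadur sense. *Ann. Statist.* 2.

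Henery, R. J. (1981). Permutation probabilities as models for horse races. *J. R. Stat. Soc. B* 43.

Hoff, P. D., Niu, X. and Wellner, J. A. (2014). Information bounds for Gaussian copulas. *Bernoulli* 20.

Katsevich, A. (2025). Saddlepoint approximation and central limit theorem for densities in high dimensions. arXiv:2510.21545.

Labo, P. T. (2024). Rank distributions for independent normals with a single outlier. arXiv:2401.00952.

Luce, R. D. (1959). *Individual Choice Behavior*. Wiley.

Pettitt, A. N. (1982). Inference for the linear model using a likelihood based on ranks. *J. R. Stat. Soc. B* 44.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Thurstone, L. L. (1927). A law of comparative judgment. *Psychol. Rev.* 34.
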